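# Unconfoundedness with an Unknown Sufficient Statistic in Fixed Effect Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arkhangelsky and Imbens showed that adjusting for cluster averages of a known sufficient statistic removes unobserved cluster-level confounding. We show that, with continuous covariates, neither the statistic nor its dimension needs to be known. If the covariates of $r$ units can move the statistic in every direction, then $r+2$ units per cluster identify average treatment effects for generic distributions of the heterogeneity. For arbitrary distributions the exact requirement is $2r+1$. At these fixed cluster sizes we construct an estimator that learns the statistic nonparametrically and has a standard normal $t$-ratio in the limit. It is root-$n$ consistent under overlap, converges at rate $n^{-1/2+o(1)}$ without overlap, and needs no smoothness of the outcome regression.

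**Keywords:** fixed effects, clustering, sufficient statistics, treatment effects, unconfoundedness, overlap.

## 1 Introduction

Consider a researcher who observes a few units in each of many clusters and wants the average effect of a binary treatment. Assignment is unconfounded within clusters, but the clusters differ in unobserved ways. Arkhangelsky and Imbens [2018], henceforth AI, assume that covariates and treatments follow an exponential family with cluster-specific parameters. Their main theorem says that it is then enough to adjust for a unit's covariates and the cluster average of the sufficient statistic. To use this result the researcher must know the statistic and a region of overlap. AI close by asking whether the statistic can be learned, and how its dimension trades off against cluster size and estimation rates.

In this paper we answer both questions for smooth families. The quantity that matters is the number $r$ of units whose covariates can move the statistic in every direction. It never exceeds the dimension of the statistic, and it equals one for the averages of Mundlak [1978], however many covariates there are. For generic heterogeneity, $r+2$ units per cluster suffice. In AI's own example this many units are needed for overlap even when the statistic is known. In the worst case $2r+1$ units suffice, and with fewer the treatment effect itself can be unidentified.

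Our main result is that inference is possible at the same cluster sizes. The error in the estimated statistic enters the treatment effect at first order and vanishes more slowly than $n^{-1/2}$. We show that its contribution can be estimated by a sample average and removed. The smoothness this requires depends on the number of covariates, but not on the dimension of the statistic or the cluster size. The confidence intervals remain valid without overlap.

These gains have a price. We assume continuous covariates on a cube, a smooth statistic and carrier, and bounded cluster parameters. AI need none of these for unconfoundedness with a known statistic.

To our knowledge, existing inference in this setting takes the statistic as given. This includes Arkhangelsky and Imbens [2024], Ben-Michael et al. [2026] and Fu et al. [2026]. The 2019 revision of AI suggests lasso selection from a dictionary and discusses finite mixtures, but leaves the general problem open. In the related framework of Altonji and Matzkin [2005], Bester and Hansen [2009] allow unknown index functions and study marginal effects of continuous regressors.

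Recovering a sufficient statistic up to an affine map is a familiar goal elsewhere. Zhang and Chen [2022] and Qiu et al. [2024] use groups large enough to estimate their densities. Khemakhem et al. [2020] use an observed auxiliary variable, and arXiv:2612.49199 studies identifiability of joint densities with the same algebraic form as ours. The count $2r+1$ has precedents in factor analysis (Anderson and Rubin [1956]) and finite mixtures (Vandermeulen and Scott [2019]), and our counterexample adapts the latter's construction. Our estimator borrows polynomial extrapolation of entire functions (Batenkov et al. [2019]), minimum-norm bias correction (Hirshberg and Wager [2021]) and sample splitting (Chernozhukov et al. [2018]).

## 2 Adjusting for a Sufficient Statistic

This section fixes notation and recalls the result that we extend.

### 2.1 The Set Up

Each cluster has an unobserved characteristic $U$ and $m$ sampled units, with $m$ fixed. Unit $i$ has covariates $X_i\in[0,1]^d$, treatment $W_i\in\{0,1\}$ and outcome $Y_i=Y_i(W_i)$. Write $Z_i=(X_i,W_i)\in\mathcal Z$, $\mathbf Z=(Z_1,\dots,Z_m)$ and $N=\sum_iW_i$. Densities, integrals and norms refer to Lebesgue measure on covariates and counting measure on treatments.

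**Assumption 2.1.** (Clustered sampling) *Clusters are i.i.d. Given $U$, the $m$ tuples $(Y_i(0),Y_i(1),X_i,W_i)$ are i.i.d. The potential outcomes are integrable.*

**Assumption 2.2.** (Unconfoundedness within clusters) $W_i\perp\!\!\!\perp(Y_i(0),Y_i(1))\mid X_i,U$.

For a known function $a:\mathcal Z^m\to[0,1]$ with positive mean, the estimand is
$$\tau_a:=\frac{\mathbb E[a(\mathbf Z)(Y_1(1)-Y_1(0))]}{\mathbb E[a(\mathbf Z)]}.$$

### 2.2 The Case of a Known Statistic

AI add that $Z_i$ given $U$ follows an exponential family with a known statistic $S$. Their Theorem 1 states that $W_i\perp\!\!\!\perp(Y_i(0),Y_i(1))\mid X_i,\overline S$, where the bar denotes a cluster average. Their Theorem 3 gives root-$n$ inference for the average effect on a known set with overlap. It assumes convergence rates for estimators of both the propensity score and the outcome regression.

## 3 Identification with an Unknown Statistic

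In this section we show how the distribution of $\mathbf Z$ reveals the statistic, and how many units this takes. Proofs are in Appendix A.

### 3.1 Assumptions

A prime denotes the Jacobian with respect to $x$. Fix an integer $1\le r\le m-2$.

**Assumption 3.1.** (Unknown exponential family) *The density of $Z_i$ given $U$ at $z=(x,w)$ is*
$$f(z\mid U)=\exp\{S_0(z)+\eta^\top S(z)+\alpha_w\},\tag{3.1}$$
*where $(\eta,\alpha_0,\alpha_1)$ is a bounded function of $U$ and $\operatorname{Var}(\eta)$ is nonsingular. The dimension $k$ and the $C^1$ functions $S_0:\mathcal Z\to\mathbb R$ and $S:\mathcal Z\to\mathbb R^k$ are unknown. For some unknown $\mathbf t\in\mathcal Z^r$, called an anchor, $[S'(t_1),\dots,S'(t_r)]$ has rank $k$.*

COMMENT 1: When $r\ge k$, the two rank requirements are normalizations. If a combination of $\eta$ is constant, or a combination of $S$ depends only on $w$, it can be absorbed into $S_0$ or $\alpha_w$, which lowers $k$. After this the columns of the matrices $S'(z)$ span $\mathbb R^k$, so some $k$ points have full rank. For $k=0$ all conditions on $S$ and $\eta$ are vacuous. □

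**Assumption 3.2.** (Relevance) *For every $(z_1,\dots,z_{r+1})$, the values of $\mathbb E[\eta\mid\mathbf Z=\mathbf z]$ as $(z_{r+2},\dots,z_m)$ varies do not lie in an affine hyperplane.*

Here we use the continuous version of the conditional mean.

**Proposition 1.** (Cluster size and relevance) *Suppose Assumptions 2.1 and 3.1 hold.*

*(i) If $m\ge2r+1$, then Assumption 3.2 holds.*

*(ii) Let $m\ge r+2$. Fix $(S_0,S)$ and a compact set $\Theta\subset\mathbb R^k\times(0,1)$ with nonempty interior. Among distributions of $(\eta,\Pr(W_i=1\mid U))$ on $\Theta$, those satisfying Assumption 3.2 form a set that is weakly open and dense in total variation.*

### 3.2 Identification Results

Let $p$ be the density of $\mathbf Z$, and define
$$s:=\sum_iS(z_i),\qquad T:=(N,s),\qquad\mathcal V:=\operatorname{span}\{1,w,S_1,\dots,S_k\}.$$

Let $v$ be a direction in which to move the covariates of the first $r+1$ units. Call $v$ *neutral* at $(z_1,\dots,z_{r+1})$ if $\partial_v\log p$ does not depend on the remaining units. This is a property of the observed distribution.

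Call a number of treated units $j$ *regular* if there are $m-2$ points of $\mathcal Z$, exactly $j-1$ of them treated, whose Jacobians $S'$ have joint rank $k$. Let $\mathcal J$ be the set of regular counts. Adding arbitrary points to an anchor shows that $\mathcal J$ has at least $m-r-1\ge1$ elements and contains every $j$ with $r<j<m-r$.

**Theorem 1.** (Unconfoundedness with an unknown statistic) *Suppose Assumptions 2.1, 2.2, 3.1 and 3.2 hold.*

*(i) $\mathcal V$ is the space of $C^1$ functions $\phi$ such that $\sum_{i\le r+1}\phi(z_i)$ has derivative zero in every neutral direction.*

*(ii) For any basis $(1,w,S^*)$ of this space,*
$$W_i\perp\!\!\!\perp\big(Y_i(0),Y_i(1)\big)\ \big|\ X_i,\overline W,\overline{S^*}.$$

*(iii) Every model that satisfies Assumptions 2.1, 2.2 and 3.1 and has the same observed distribution has the same $\mathcal V$ and $\mathcal J$. It also has the same $\tau_a$, for every $a$ that vanishes outside $\{N\in\mathcal J\}$.*

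COMMENT 2: Part (iii) requires no overlap. It covers the average effect for all units in clusters with $N\in\mathcal J$. For a fixed population and fixed $r$, the share of clusters left out is exponentially small in $m$, because $\Pr(W_i=1\mid U)$ is bounded away from zero and one. □

Overlap still matters for precision. Let $e:=\Pr(W_1=1\mid X_1,T)$ and $\bar a:=\mathbb E[a\mid X_1,T]$. We say that $a$ *has overlap* if, with $0/0=0$,
$$\mathbb E\left[\frac{\bar a^2}{e(1-e)}\right]<\infty.\tag{3.2}$$
This holds if $e$ is bounded away from zero and one on $\{a>0\}$, as AI assume. Targets with overlap always exist.

**Proposition 2.** (Existence of overlap) *Suppose Assumptions 2.1 and 3.1 hold. Take a point of $\mathcal Z^m$ with interior covariates at which $x_1=x_2$, $w_1\ne w_2$, and $[S'(z_3),\dots,S'(z_m)]$ has rank $k$. Every $a$ supported in a sufficiently small neighborhood of this point has overlap.*

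The threshold in Proposition 1(i) is exact, even if only the treatment effect is of interest.

**Theorem 2.** (Sharpness) *Let $r+2\le m\le2r$. There are two models satisfying Assumptions 2.1, 2.2 and 3.1, with binary outcomes and $\mathcal J=\{1,\dots,m-1\}$, that have the same observed distribution. Their values of $\tau_a$ differ for $a=\mathbf 1\{N=j\}$ and every $j\in\mathcal J$. They also differ for some $a$ that has overlap in both models.*

COMMENT 3: With a known statistic all these effects are identified, by the proof of Theorem 1(iii). The failure is due entirely to not knowing $S$. □

### 3.3 Examples

For Mundlak's statistic $S=x$ we have $r=1$, so three units per cluster always suffice. For $S=(x,wx)$ we have $r=2$, so four units suffice generically and five always. Neither count depends on $d$.

AI's Gaussian example has scalar $x$ and $S=(wx,wx^2,(1-w)x,(1-w)x^2)$. It fits our setting if its parameters stay in a compact set and we keep the clusters whose covariates all lie in a given interval. This selection preserves Assumptions 2.1 and 2.2 and the form (3.1). Here $r=4$, so six units suffice generically and nine always. With five or fewer, one treatment arm has at most two units, and $T$ determines their covariates. Then $e\in\{0,1\}$ almost surely, so there is no overlap even when $S$ is known.

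## 4 Estimation and Inference

In this section we construct an estimator that uses no knowledge of $S_0$, $S$, $k$ or $r$ beyond the following bounds. Proofs are in Appendix B.

**Assumption 4.1.** (Smoothness) *For known $\beta>\max(1,d/2)$ and $R$, the functions $S_0(\cdot,w),\dots,S_k(\cdot,w)$ have Hölder norm of order $\beta$ at most $R$, and $(\eta,\alpha_0,\alpha_1)\in[-R,R]^{k+2}$.*

**Assumption 4.2.** (Moment conditions) *$\mathbb E[Y_i(w)^4\mid X_i,U]$ is bounded, and $\operatorname{Var}(Y_i(w)\mid X_i,U)$ is bounded away from zero.*

### 4.1 The Estimator

Split the data into two samples of $n$ clusters, with averages $\mathbb P_n^1$ and $\mathbb P_n^2$.

For $0\le l\le(m-2)d$, let $\mathcal Q_l$ be the set of models $Q$ of the form (3.1) with an $l$-dimensional statistic that obey the bounds in Assumption 4.1. No rank conditions are imposed. Such a model consists of $S_0^Q$, $S^Q$ and a distribution of $(\eta,\alpha_0,\alpha_1)$. Write $q$ for its density of $\mathbf Z$, and define $s_Q$ and $\mathcal V_Q$ as before. The true model is $P$.

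*Step 1: a likelihood region.* Let $b_n=n^{-\beta/(2\beta+d)}\log n$. Call $Q$ plausible if $\mathbb P_n^1\log q$ is within $b_n^2$ of its maximum over $\bigcup_l\mathcal Q_l$. Let $\hat k$ be the smallest dimension of a plausible model, let $\hat{\mathcal C}$ be the set of plausible models in $\mathcal Q_{\hat k}$, and let $\hat Q$ be a measurable selection from $\hat{\mathcal C}$.

Define $\hat{\mathcal J}$ like $\mathcal J$, using $S^{\hat Q}$, with full rank replaced by the requirement that the $\hat k$-th singular value be at least $1/\log n$.

*Step 2: balancing weights.* Let $D=\lceil\log n/\sqrt{\log\log n}\rceil$. Let $S_0^{Q\perp}$ be the residual from the $L^2(\mathcal Z)$ projection of $S_0^Q$ on $\mathcal V_Q$, and put $H_Q(\mathbf z)=\exp\sum_iS_0^{Q\perp}(z_i)$. Write $d\mathbf z_-$ for integration over everything except $x_1$.

The weight $\gamma_{Q,w}(\mathbf z)$ is zero if $w_1\ne w$, and on counts $N$ where $a$ vanishes identically. Otherwise, for each $x_1$ and $N=j$, it is the polynomial in $s_Q$ of degree at most $D$ that solves
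$$\int_{N=j}(\gamma_{Q,w}-a)\,\phi(s_Q)\,H_Q\,d\mathbf z_-=0\quad\text{for all polynomials $\phi$ of degree at most }D.\tag{4.1}$$
If this linear system is singular, set the weight to zero. Let $\gamma_Q=\gamma_{Q,1}-\gamma_{Q,0}$, let $\mathbf Z^{(i)}$ be $\mathbf Z$ with units $1$ and $i$ exchanged, and define
$$\psi_Q:=\frac1m\sum_i\gamma_Q(\mathbf Z^{(i)})Y_i,\qquad A:=\frac1m\sum_ia(\mathbf Z^{(i)}).$$

*Step 3: a correction for learning the statistic.* Let $\hat\rho$ be the function on $\mathcal Z^m$ of smallest $L^2$ norm such that $\|\rho\|_\infty\le n^{1/10}$ and
$$\Big|\mathbb P_n^1(\psi_Q-\psi_{\hat Q})-\int\rho\,q\Big|\le\frac1{\sqrt n\log n}\quad\text{for all }Q\in\hat{\mathcal C}.\tag{4.2}$$
Set $\hat\rho=0$ if there is no such function. The estimator and its variance estimator are
$$\hat\tau:=\frac{\mathbb P_n^2(\psi_{\hat Q}+\hat\rho)}{\mathbb P_n^2A},\qquad\hat{\mathbb V}:=\frac{\mathbb P_n^2\big[(\psi_{\hat Q}+\hat\rho-\hat\tau A)^2\big]}{(\mathbb P_n^2A)^2}.$$

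### 4.2 Large Sample Properties

**Theorem 3.** (Inference with an unknown statistic) *Suppose Assumptions 2.1, 2.2, 3.1, 3.2, 4.1 and 4.2 hold, and $a$ vanishes outside $\{N\in\mathcal J\}$. Then $\Pr(\hat k=k,\ \hat{\mathcal J}=\mathcal J)\to1$ and*
$$\frac{\sqrt n(\hat\tau-\tau_a)}{\hat{\mathbb V}^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$
*Moreover $\hat{\mathbb V}=O_p(n^\delta)$ for every $\delta>0$. If $a$ has overlap, then $\hat{\mathbb V}=O_p(1)$.*

COMMENT 4: Because $\hat{\mathcal J}=\mathcal J$ with probability tending to one, the researcher may use $a=\mathbf 1\{N\in\hat{\mathcal J}\}$. This gives valid intervals for the effect in all regular clusters, with no prior knowledge of the statistic or of a region of overlap. □

COMMENT 5: The outcome regression may be discontinuous in $x$ and is never estimated. The dimension $k$ affects the required cluster size through $r$, but it does not affect the exponent of the rate. □

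## 5 Conclusion

In smooth exponential families, the cluster averages that remove confounding can be learned from clusters of fixed size. Generically this takes $r+2$ units per cluster, and in the worst case exactly $2r+1$. Under overlap, learning them does not slow the rate of convergence.

Our limit theory is pointwise in the data-generating process, and we do not claim that the estimator is efficient. It is also defined through optimization over function classes. Efficiency and fast computation remain open.

## References

J. Altonji and R. Matzkin. Cross section and panel data estimators for nonseparable models with endogenous regressors. *Econometrica*, 73, 2005.

T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5, 1956.

D. Arkhangelsky and G. Imbens. The role of the propensity score in fixed effect models. arXiv:1807.02099, September 2018. Revised April 2019.

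D. Arkhangelsky and G. Imbens. Fixed effects and the generalized Mundlak estimator. *Review of Economic Studies*, 91, 2024.

D. Batenkov, L. Demanet, and H. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 2019.

E. Ben-Michael, A. Feller, and L. Keele. A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041, 2026.

C. A. Bester and C. Hansen. Identification of marginal effects in a nonparametric correlated random effects model. *Journal of Business & Economic Statistics*, 27, 2009.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

L. Fu, R. Wang, and Z. Zhang. Graph neural networks for generalized Mundlak estimator under network confounding. arXiv:2605.29238, 2026.

D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

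I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.

Y. Mundlak. On the pooling of time series and cross section data. *Econometrica*, 46, 1978.

J. Qiu, X. Dai, and Z. Zhu. Nonparametric estimation of repeated densities with heterogeneous sample sizes. *Journal of the American Statistical Association*, 119, 2024.

*Sufficient conditions for the identifiability of exponential-family recognition-parametrised models.* arXiv:2612.49199.

A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

A. G. Zhang and J. Chen. Density ratio model with data-adaptive basis function. *Journal of Multivariate Analysis*, 191, 2022.

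## A Identification results

Throughout, $c$ and $C$ are positive constants that may change between occurrences. By (3.1), $p$ is bounded above and away from zero, and
$$L:=\log p=\sum_iS_0(z_i)+G_N(s),\qquad G_j(s):=\log\mathbb E\,e^{\eta^\top s+j\alpha_1+(m-j)\alpha_0}.\tag{A.1}$$
The distribution of $U$ given $\mathbf Z$ is its marginal distribution tilted by $\exp\{\eta^\top s+N\alpha_1+(m-N)\alpha_0-G_N(s)\}$. Hence it depends only on $T$, and $\mathbb E[\eta\mid\mathbf Z]=\nabla G_N(s)$. The Hessian of $G_j$ is a tilted variance of $\eta$, so it is nonsingular everywhere.

Write $\bar\eta=(1,\nabla G_N(s)^\top)^\top$ and $\mathbf z_B=(z_{r+2},\dots,z_m)$. By continuity, Assumption 3.2 is equivalent to
$$\Sigma:=\int\bar\eta\bar\eta^\top d\mathbf z_B\ \text{ is nonsingular for every }(z_1,\dots,z_{r+1}).\tag{A.2}$$

We often use the following *sum coordinates*. Suppose a group of units has Jacobians of joint rank $k$ at some point, which by continuity we may take to be interior. The inverse function theorem gives local $C^1$ coordinates $(\sigma,\zeta)$ for their covariates in which $\sigma$ is the group's sum of $S$. These coordinates range over a product of small cubes, on which the Jacobian determinant is bounded above and away from zero.

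**Lemma A1.** (Spread of the statistic) *Let $j\in\mathcal J$. For every $x_1$ and $w$, the image of $\mathbf 1\{w_1=w,N=j\}\,d\mathbf z_-$ under $s$ is at least $c$ times Lebesgue measure on a cube of side $c$.*

*Proof.* Put unit 2 in arm $1-w$, and put units $3,\dots,m$ at points that witness the regularity of $j$. Use sum coordinates for units $2,\dots,m$. Changing $x_1$ only translates the image. □

**Lemma A2.** (Additive functions) *Let $\mathbf t$ be an anchor and let $\phi$ be $C^1$. Suppose that at every point $(z,\mathbf t)\in\mathcal Z^{r+1}$, $\partial_vs=0$ implies $\partial_v\sum_i\phi(z_i)=0$. Then $\phi\in\mathcal V$.*

*Proof.* Let $M$ be a right inverse of $[S'(t_1),\dots,S'(t_r)]$. For each $u\in\mathbb R^d$, the direction $v=(u,-MS'(z)u)$ has $\partial_vs=0$. Therefore $\phi'(z)=\lambda^\top S'(z)$, where $\lambda^\top=[\phi'(t_1),\dots,\phi'(t_r)]M$ does not depend on $z$. So $\phi-\lambda^\top S$ is constant in each arm. □

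By (A.1),
$$\partial_vL=\partial_v\sum_iS_0(z_i)+\nabla G_N(s)^\top\partial_vs.\tag{A.3}$$
Only $\nabla G_N(s)$ on the right depends on $\mathbf z_B$. Thus in any model of the form (3.1), $\partial_vs=0$ implies that $v$ is neutral. Under Assumption 3.2 the converse holds too.

**Lemma A3.** (Competing families) *Suppose Assumptions 2.1, 3.1 and 3.2 hold. Let $Q$ be any model of the form (3.1) with $C^1$ functions, bounded parameters, an $l$-dimensional statistic and $q=p$.*

*(a) We have $l\ge k$. If $l=k$, then $\mathcal V_Q=\mathcal V$ and $S_0^Q-S_0\in\mathcal V$.*

*(b) If $Q$ satisfies Assumption 3.1, then $l=k$.*

*Proof.* If $\partial_vs_Q=0$, then $v$ is neutral, and so $\partial_vs=0$. Applying (A.3) in both models then gives $\partial_v\sum_i(S_0^Q-S_0)(z_i)=0$.

(a) At $(z,\mathbf t)$, the map $v\mapsto\partial_vs$ has rank $k$, and its kernel contains that of $v\mapsto\partial_vs_Q$. The latter map therefore has rank at least $k$, so $l\ge k$. If $l=k$, the kernels coincide at these points. Lemma A2 then puts $S_0^Q-S_0$ and the components of $S^Q$ in $\mathcal V$. The rank statement gives $\dim\mathcal V_Q=k+2$.

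(b) Lemma A2, applied to $Q$ at its own anchor, puts $S_0^Q-S_0$ and the components of $S$ in $\mathcal V_Q$. By (A.1), on the range of $s_Q$ over $\{N=j\}$, the function $G_j^Q$ equals an affine function plus $G_j$ composed with an affine map into $\mathbb R^k$. For some $j$ this range contains an open set. There the nonsingular $l\times l$ Hessian of $G_j^Q$ has rank at most $k$. □

**Proof of Theorem 1:** The neutral directions are exactly those with $\partial_vs=0$, so (i) follows from Lemma A2.

Part (ii) is AI's argument. Given $(\mathbf Z,U)$, the distribution of $(Y_i(0),Y_i(1))$ depends only on $(X_i,U)$. Given $\mathbf Z$, it therefore depends only on $(X_i,T)$. Finally, $(\overline W,\overline{S^*})$ is a one-to-one function of $T$.

For (iii), Lemma A3 shows that the two models have the same $\mathcal V$. They can therefore be written with the same $S$, and they have the same $\mathcal J$. Let $\mu_w(x,U)=\mathbb E[Y_1(w)\mid X_1=x,U]$. In either model $\mathbb E[Y_1(w)\mid\mathbf Z]=M_{w,N}(X_1,s)$, where
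$$M_{w,j}(x,s)=e^{-G_j(s)}\,\mathbb E\big[\mu_w(x,U)e^{\eta^\top s+j\alpha_1+(m-j)\alpha_0}\big].$$
For almost every $x$ we have $\mathbb E|\mu_w(x,U)|<\infty$, so this function is real-analytic in $s\in\mathbb R^k$.

The two models agree on $M_{w,j}(x_1,s)$ for almost every $\mathbf z$ with $w_1=w$ and $N=j$, since there it is the observed regression. If $j\in\mathcal J$, Lemma A1 shows that for almost every $x$ they agree almost everywhere on a cube. By analyticity they agree for all $s$. Hence they agree on $\mathbb E[aY_1(w)]$. □

**Proof of Proposition 1:** (i) The block $\mathbf z_B$ has at least $r$ units, so it can contain an anchor. Then $s$ sweeps an open set with $N$ fixed. So does $\nabla G_N(s)$, because the Hessian is nonsingular.

(ii) The case $k=0$ is vacuous. The parameters $\alpha_w$ are continuous functions on $\Theta$. Hence $\Sigma$ is jointly continuous in the mixing distribution $\Pi$ and in $(z_1,\dots,z_{r+1})$, which ranges over a compact set. Openness follows from (A.2).

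For density, choose $2k+1$ values of $\mathbf z_B$ with the same treatments and distinct sums $s_1,\dots,s_{2k+1}$ of $S$. This is possible because $S$ is nonconstant in some arm. The $n_0=(k+1)(2k+1)$ functions $e^{\eta^\top s_i}$ and $\eta_le^{\eta^\top s_i}$ are linearly independent on every open set. So there are $n_0$ points of $\Theta$ at which their evaluation matrix is nonsingular.

Let $\Pi_\lambda$ be $\Pi$ plus masses $\lambda\in\mathbb R^{n_0}$ at these points. For $\sigma\in\mathbb R^k$, let $M_{j,\sigma}(\lambda)$ be the $(k+1)\times(2k+1)$ matrix with columns
$$\int(1,\eta^\top)^\top e^{\eta^\top(\sigma+s_i)+j\alpha_1+(m-j)\alpha_0}\,d\Pi_\lambda.$$
The map $M_{j,\sigma}$ is an affine bijection onto the space of such matrices, and it is smooth in $\sigma$.

Matrices of rank at most $k$ form a finite union of manifolds of dimension at most $n_0-k-1$. Consider the set of $\lambda$ for which $M_{j,\sigma}(\lambda)$ is rank deficient for some $(j,\sigma)$. It is a finite union of smooth images of manifolds of dimension at most $n_0-1$, so it is Lebesgue null. Choose an arbitrarily small positive $\lambda$ outside it and normalize $\Pi_\lambda$. The columns are positive multiples of values of $\bar\eta$, so Assumption 3.2 holds. □

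**Proof of Proposition 2:** Exchanging the treatments of units 1 and 2 gives a second point with the same $x_1$ and the same $T=(j,s^\circ)$. Use sum coordinates for units $2,\dots,m$ around each of the two points. For $x_1$ near its initial value, the image under $s$ of Lebesgue measure on either coordinate patch has density between $c$ and $C$ on a fixed ball around $s^\circ$.

If the support of $a$ is small enough, it lies in the first patch and maps into this ball. Since $p$ is bounded above and below,
$$\mathbb E[a\,\phi(X_1,T)]\le C\,\mathbb E[\mathbf 1\{W_1=w\}\phi(X_1,T)]$$
for both $w$ and all $\phi\ge0$. Thus $\bar a\le C\min(e,1-e)$, which implies (3.2). □

**Proof of Theorem 2:** Choose $0<u_0<\dots<u_{2r+1}\le1$, and let $\omega_l=\prod_{i\ne l}(u_l-u_i)^{-1}$. These divided-difference weights alternate in sign and annihilate polynomials of degree at most $2r$. They also satisfy
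$$\sum_l\frac{\omega_l}{1+u_ly}=\frac{(-y)^{2r+1}}{\prod_l(1+u_ly)}=:K(y).$$
In one model $U$ takes the values $u_l$ with odd $l$, and in the other those with even $l$. The probabilities are proportional to $|\omega_l|$, with the same normalizing constant because $\sum_l\omega_l=0$.

Let $\varphi(x,w)=(2w-1)(x^1-1/2)$, where $x^1$ is the first covariate. In both models set
$$f(z\mid U)=\frac{1+U\varphi(z)}2,\qquad Y_i(0)=0,\qquad Y_i(1)\mid Z_i,U\sim\operatorname{Bern}\Big(\frac1{2(1+U\varphi(X_i,1))}\Big).$$
The density of $(Y_i,Z_i)$ given $U$ is affine in $U$. That of a cluster is a polynomial of degree at most $m\le2r$. So the observed distributions coincide.

Denote the support points of either model by $\vartheta_0,\dots,\vartheta_r$. Then (3.1) holds with $S_0=\log f(\cdot\mid\vartheta_0)$ and $S_l=\log f(\cdot\mid\vartheta_l)-S_0$, where $\eta$ ranges over zero and the $r$ unit vectors. Moreover
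$$\frac{\partial S_l}{\partial x^1}=\frac{(2w-1)(\vartheta_l-\vartheta_0)}{(1+\vartheta_l\varphi)(1+\vartheta_0\varphi)}.$$
A nontrivial combination of these $r$ functions vanishes for at most $r-1$ values of $\varphi$. So any $r$ points with distinct $\varphi$ form an anchor in both models, whatever their treatments. This gives Assumption 3.1 and $\mathcal J=\{1,\dots,m-1\}$.

Put $y=\varphi(x_1,1)$. Dividing the polynomial $\prod_i(1+U\varphi(z_i))$ by $1+Uy$ leaves the remainder $\prod_i(1-\varphi(z_i)/y)$, and the weights annihilate the quotient. The difference between the two values of $\mathbb E[aY_1(1)]$ is therefore a nonzero constant times
$$\int a(\mathbf z)\,K(y)\prod_{i=1}^m\big(1-\varphi(z_i)/y\big)\,d\mathbf z.\tag{A.4}$$
The factor for $i=1$ equals $2(1-w_1)$, and every other factor integrates to one over $x_i$. For $a=\mathbf 1\{N=j\}$, (A.4) equals $2\binom{m-1}j\int_{-1/2}^{1/2}K(y)\,dy$. This is positive, since $K(-y)+K(y)>0$ for $0<y\le1/2$.

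Finally, the function multiplying $a$ in (A.4) is continuous and nonzero on a dense open subset of $\{w_1=0\}$. Proposition 2 gives an open subset of $\{w_1=0\}$ that works for both models. Take $a$ to be the indicator of a small box in it on which that function has constant sign. □

## B Inference results

**Notation.** Put $L_Q=\log q$, $\epsilon_Q=\|L_Q-L\|_2$ and $\theta=\tau_a\mathbb E[a]$. Constants do not depend on $n$, $D$ or $Q$. Our choices give $C^D=n^{o(1)}$, $C^D/D!=O(1/n)$ and $b_n=O(n^{-1/4-c})$.

We use three standard facts. First, a Hölder ball of order $\beta$ on a $d$-dimensional cube has sup-norm entropy $O(\delta^{-d/\beta})$ (van der Vaart and Wellner [1996], Theorem 2.7.1). For the other two, let $\mathbb G_n$ be the empirical process and $J$ the $L^2$ bracketing integral of a class $\mathcal F$. If the class has envelope $F$, then
$$\mathbb E\|\mathbb G_n\|_{\mathcal F}\le CJ\big((\mathbb EF^2)^{1/2}\big).\tag{B.1}$$
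If its members are bounded by $M$ and have second moments below $\delta^2$, then
$$\mathbb E\|\mathbb G_n\|_{\mathcal F}\le CJ(\delta)\big\{1+MJ(\delta)/(\delta^2\sqrt n)\big\}.\tag{B.2}$$
These are Corollary 19.35 and Lemma 19.36 of van der Vaart [1998].

### B.1 Stability of the statistic

**Lemma B1.** (Extrapolation) *Let $O$ be a cube of fixed side inside a fixed ball $\mathbb B\subset\mathbb R^k$.*

*(a) The coefficients of a polynomial $\phi$ of degree at most $D$, with $D\ge1$, have absolute sum at most $C^D\|\phi\|_{L^2(O)}$.*

*(b) Let $F(s)=\int e^{\eta^\top s}d\nu(\eta)$, where the signed measure $\nu$ has support and total variation bounded by fixed constants. For every $\vartheta\in(0,1)$, $\|F\|_{C^1(\mathbb B)}\le C_\vartheta\|F\|_{L^2(O)}^\vartheta$.*

*Proof.* (a) Expand $\phi$ in the orthonormal product Legendre basis of $O$. There are at most $(D+1)^k$ terms. By Rodrigues' formula, the coefficients of each basis polynomial have absolute sum at most $C^D$.

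(b) Let $\epsilon=\|F\|_{L^2(O)}$. The Taylor polynomial of degree $h$ approximates $F$ in $C^1(\mathbb B)$ to within $C^h/h!$. By (a), for some $C>1$,
$$\|F\|_{C^1(\mathbb B)}\le C^h\epsilon+C^h/h!\quad\text{for all }h\ge1.$$
For $0<\epsilon<1$ take $h=\lceil(1-\vartheta)\log(1/\epsilon)/\log C\rceil$. The other cases are immediate. □

The next lemma is the main step. It recovers a perturbation of $(S_0,S)$ from the first-order change in $L$, with no loss of derivatives. For $C^1$ functions $\Delta:\mathcal Z\to\mathbb R^{k+1}$ and $g_0,\dots,g_m:\mathbb R^k\to\mathbb R$, define
$$\mathcal L[\Delta,g]:=g_N(s)+\bar\eta^\top\sum_i\Delta(z_i).$$

**Lemma B2.** (Bounded left inverse) *There is a linear map $\mathcal R$ from functions on $\mathcal Z^m$ to $\mathbb R^{k+1}$-valued functions on $\mathcal Z$, bounded in both $L^1$ and $L^2$, such that $\mathcal R\mathcal L[\Delta,g]=\Delta$ whenever the components of $\Delta$ are orthogonal to $\mathcal V$. In particular $\mathcal R1=0$. The map uses only points at which units $2,\dots,r+1$ are near a fixed anchor.*

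*Proof.* Use sum coordinates $(\sigma,\zeta)$ for units $2,\dots,r+1$ near the anchor. Let $\kappa$ be a smooth probability density with compact support inside the cube for $\sigma$. Write $z=(x,w)$ for unit 1. Given $F$, let $\bar F(z,\sigma,\mathbf z_B)$ be its average over $\zeta$, and define
$$F^\dagger(z,\sigma)=\Sigma^{-1}\int\bar\eta\,\bar F\,d\mathbf z_B,\qquad F_0=\int F^\dagger\kappa\,d\sigma,\qquad F_1=\int F^\dagger\nabla\kappa^\top d\sigma.$$
By (A.2) and compactness, $\Sigma^{-1}$ is bounded. Hence $|F_0(z)|+|F_1(z)|\le C\int|F|\,dz_2\cdots dz_m$.

For a vector field $V$ on $[0,1]^d$, with superscripts denoting coordinates, define
$$\mathcal IV(x)=\sum_{l=1}^d\int_{[0,1]^l}\big(y^l-\mathbf 1\{y^l>x^l\}\big)V^l(y^1,\dots,y^l,x^{l+1},\dots,x^d)\,dy.$$
This operator is bounded in $L^1$ and $L^2$. Integrating by parts and telescoping gives $\mathcal I(\phi')=\phi-\int\phi$. Apply $\mathcal I$ row by row in each arm, and let $\mathcal RF$ be the residual from projecting $F_0+\mathcal I(F_1S')$ on $\mathcal V$. This map is bounded in both norms.

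Now take $F=\mathcal L[\Delta,g]$. For given $w$ and $\mathbf z_B$, the quantities $\bar\eta$, $\Sigma$ and $g_N(s)$ depend on $(x,\sigma,\zeta)$ only through $S(z)+\sigma$. Therefore
$$F^\dagger(z,\sigma)=\Delta(z)+\delta(\sigma)+h_w(S(z)+\sigma).$$
Here $\delta$ is the $\zeta$-average of $\sum_{i=2}^{r+1}\Delta(z_i)$, and
$$h_w=\Sigma^{-1}\int\bar\eta\Big\{g_N(s)+\bar\eta^\top\sum_{i\ge r+2}\Delta(z_i)\Big\}d\mathbf z_B$$
is $C^1$ near the relevant arguments.

Let $B=\int\delta\,\nabla\kappa^\top d\sigma$. Let $M(z)$ be the $\kappa$-average of the Jacobian of $h_w$ at $S(z)+\sigma$. Differentiation gives $F_0'=\Delta'+MS'$, and integration by parts gives $F_1=B-M$. Hence
$$F_1S'=(\Delta+BS-F_0)'.$$
So $F_0+\mathcal I(F_1S')$ equals $\Delta+BS$ plus a constant in each arm, and its residual is $\Delta$. □

**Lemma B3.** (Local expansion) *There is $\epsilon_0>0$ with the following properties.*

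*(a) $\epsilon_Q>\epsilon_0$ for all $Q\in\mathcal Q_l$ with $l<k$.*

*(b) Every $Q\in\mathcal Q_k$ with $\epsilon_Q\le\epsilon_0$ can be rewritten with functions $(S_0,S)+\Delta_Q$, without changing $q$ or $\gamma_{Q,w}$. The $\Delta_Q$ have uniformly bounded Hölder norms, and for every $\vartheta\in(0,1)$,*
$$\|\Delta_Q\|_2\le C\epsilon_Q,\qquad\|\Delta_Q-\mathcal R(q/p)\|_1\le C_\vartheta\,\epsilon_Q^{1+\vartheta}.\tag{B.3}$$

*Proof.* Each $\mathcal Q_l$ is compact under $C^1$ convergence of the functions and weak convergence of the mixing distribution, and $\epsilon_Q$ is continuous. So (a) follows from Lemma A3(a).

For (b), write the projection of $S^Q$ on $\mathcal V$ as $B_QS+b(w)$, and that of $S_0^Q-S_0$ as $\lambda^\top S+\lambda_0(w)$. When $B_Q$ is invertible, put
$$\tilde S=B_Q^{-1}(S^Q-b(w)),\qquad\tilde S_0=S_0^Q-\lambda^\top\tilde S-\lambda_0(w),\qquad\Delta=\Delta_Q=(\tilde S_0-S_0,\tilde S-S).$$
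Then $\Delta$ is orthogonal to $\mathcal V$. An affine change of the cluster parameters preserves $q$. The weights are also preserved, since $H_Q$ and the polynomial space for each count do not change.

By Lemma A3(a), $B_Q$ is invertible and $\Delta=0$ on the compact set $\{\epsilon_Q=0\}$. By compactness, taking $\epsilon_0$ small makes $B_Q^{-1}$ uniformly bounded and $\|\Delta\|_\infty$ as small as we wish. The new parameters and Hölder norms are then bounded.

Let $\tilde G_j$ be the function in (A.1) for the rewritten model, and put $g_j=\tilde G_j-G_j$. The first two derivatives of $\tilde G_j$ are bounded. Taylor's theorem gives
$$L_Q-L=\mathcal L[\Delta,g]+\mathrm{Rem},\qquad|\mathrm{Rem}|\le C\Big(|\nabla g_N(s)|+\sum_i|\Delta(z_i)|\Big)\sum_i|\Delta(z_i)|,$$
and also $|g_N(s)|\le|L_Q-L|+C\sum_i|\Delta(z_i)|$.

For each count $j$ used by $\mathcal R$, the cluster can contain the anchor. Sum coordinates then give $\|g_j\|_{L^2(O)}\le C(\epsilon_Q+\|\Delta\|_2)$ on a fixed cube $O$. Apply Lemma B1(b) to $e^{\tilde G_j}-e^{G_j}$. Both terms are bounded above and away from zero on bounded sets, so on the range of $s$,
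$$|\nabla g_j|\le C_\vartheta(\epsilon_Q+\|\Delta\|_2)^\vartheta.$$

By Lemma B2, $\Delta=\mathcal R(L_Q-L)-\mathcal R(\mathrm{Rem})$. For small $\epsilon_0$ the last term has $L^2$ norm at most $\|\Delta\|_2/2$, which proves the first bound in (B.3). Its $L^1$ norm is then at most $C_\vartheta\epsilon_Q^{1+\vartheta}$. The second bound follows from $\|q/p-1-(L_Q-L)\|_1\le C\epsilon_Q^2$ and $\mathcal R1=0$. □

**Lemma B4.** (Likelihood region) *For a constant $C_0$, let $\mathcal B_n=\{Q\in\mathcal Q_k:\epsilon_Q\le C_0b_n\}$. If $C_0$ is large enough, then with probability tending to one,*
$$\hat k=k,\qquad P\in\hat{\mathcal C}\subset\mathcal B_n,\qquad\hat{\mathcal J}=\mathcal J.$$
*Also $\sup_{\mathcal B_n}\|\Delta_Q\|_{C^1}=O(n^{-c})$.*

*Proof.* The functions $G_j^Q$ have uniformly bounded derivatives of each order on bounded sets. So by (A.1), the uniformly bounded class $\{L_Q-L:Q\in\bigcup_l\mathcal Q_l\}$ has sup-norm entropy $O(\delta^{-d/\beta})$. By (B.2), for $\delta\ge b_n$,
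$$\mathbb E\sup_{\epsilon_Q\le\delta}|(\mathbb P_n^1-\mathbb E)(L_Q-L)|\le C\delta b_n/\log n.$$
Summing over the shells $\delta=2^ib_n$ gives
$$\sup_Q\frac{|(\mathbb P_n^1-\mathbb E)(L_Q-L)|}{b_n^2+\epsilon_Q^2}=o_p(1).$$
We also have $\mathbb E[L-L_Q]=\mathbb E[e^{L_Q-L}-1-(L_Q-L)]\ge c\epsilon_Q^2$. Hence, with probability tending to one,
$$\mathbb P_n^1(L_Q-L)\le b_n^2/2-c\epsilon_Q^2/2\quad\text{for all }Q.$$
On this event $P$ is plausible. Every plausible $Q$ has $\mathbb P_n^1(L_Q-L)\ge-b_n^2$, and so $\epsilon_Q\le C_0b_n$. Lemma B3(a) gives $\hat k=k$.

Since $\beta>1$, interpolation between $L^2$ and the Hölder norm gives $\|\Delta_Q\|_{C^1}\le C\|\Delta_Q\|_2^c=O(n^{-c})$ on $\mathcal B_n$. The matrices $B_Q$ and $B_Q^{-1}$ are bounded. So the singular value in the definition of $\hat{\mathcal J}$, maximized over configurations, is at least $c$ for $j\in\mathcal J$ and is $O(n^{-c})$ otherwise. □

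### B.2 The weights and the correction

From now on we use the rewritten form of each $Q\in\mathcal B_n$.

**Lemma B5.** (Weights) *For large $n$ and all $Q,\tilde Q\in\mathcal B_n$, the system (4.1) is nonsingular, and*
$$\|\gamma_{Q,w}\|_\infty\le C^D,\qquad\|\gamma_{Q,w}\|_2\ge c,\qquad\|\gamma_{Q,w}-\gamma_{\tilde Q,w}\|\le C^D\|\Delta_Q-\Delta_{\tilde Q}\|.$$
*The last bound holds in both $L^2$ and the sup norm. If $a$ has overlap, then $\|\gamma_P\|_2\le C$.*

*Proof.* Let $\phi$ be the vector of monomials of degree at most $D$. On $\{w_1=w,N=j\}$ the weight is $\phi(s_Q)^\top\Gamma_Q^{-1}\chi_Q$, where
$$\Gamma_Q=\int_{w_1=w,\,N=j}\phi(s_Q)\phi(s_Q)^\top H_Q\,d\mathbf z_-,\qquad\chi_Q=\int_{N=j}a\,\phi(s_Q)H_Q\,d\mathbf z_-.$$
The Gram matrix of $(1,w,S)$ is nonsingular, so the projection coefficients defining $H_Q$ are bounded and are Lipschitz in $\Delta_Q$ for the $L^1$ norm. Hence $H_Q$ is bounded above and away from zero. Each of $\phi(s_Q)$, $\Gamma_Q$ and $\chi_Q$ is bounded by $C^D$, and changes between $Q$ and $\tilde Q$ by at most
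$$C^D\Big(\|\Delta_Q-\Delta_{\tilde Q}\|_1+\sum_i\sum_{u=0}^1|(\Delta_Q-\Delta_{\tilde Q})(x_i,u)|\Big).$$

By Lemmas A1 and B1(a), the least eigenvalue of $\Gamma_P$ is at least $C^{-D}$, uniformly in $x_1$. Since $\|\Delta_Q\|_\infty=O(n^{-c})$, that of $\Gamma_Q$ is eventually at least half as large. This proves the sup-norm and Lipschitz bounds. Taking the constant polynomial in (4.1) gives $\int\gamma_{Q,w}H_Q=\int aH_Q\ge c$, which proves the lower bound.

Suppose $a$ has overlap, and put $\gamma_w^*=\mathbf 1\{W_1=w\}\,\bar a/\Pr(W_1=w\mid X_1,T)$. This function is square integrable, and $\mathbb E[\gamma_w^*-a\mid X_1,T]=0$. The ratio $H_P/p$ is a function of $T$, so $\gamma_w^*$ satisfies (4.1) at $P$ for almost every $x_1$. Therefore $\gamma_{P,w}$ is an orthogonal projection of $\gamma_w^*$ in $L^2(H_P\,d\mathbf z)$, and its norm is bounded uniformly in $D$. □

**Lemma B6.** (Linear representation of the bias) *Let $\Psi(Q)=\mathbb E\psi_Q$. There are nonrandom functions $\rho_n$ with $\|\rho_n\|_\infty\le C^D$ and $\|\rho_n\|_2\le C(1+\|\gamma_P\|_2)$ such that*
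$$\sup_{Q\in\mathcal B_n}\Big|\Psi(Q)-\theta-\int\rho_n\,q\Big|=O(n^{-1/2-c}).$$
*Moreover $\Psi(P)-\theta=O(1/n)$ and $\sup_{\mathcal B_n}|\Psi(Q)-\theta|=o(1)$.*

*Proof.* Put $\Lambda=(1,\eta^\top)\sum_i\Delta_Q(Z_i)$, where $\eta$ is the true cluster parameter. For fixed $U$ and $N$, the function $e^\Lambda\prod_if(z_i\mid U)$ equals $H_Q$ times the exponential of an affine function of $s_Q$ with bounded coefficients. This exponential is within $C^D/D!$ of a polynomial of degree $D$. Apply (4.1), multiply by the bounded function $\mu_w=\mu_w(X_1,U)$, and integrate over $(x_1,U)$ to get
$$\mathbb E[(\gamma_{Q,w}-a)\mu_we^\Lambda]=O(1/n).$$

The weight $\gamma_{Q,w}$ vanishes unless $W_1=w$. Using Lemma B5 for the last step,
$$\begin{aligned}\mathbb E[\gamma_{Q,w}Y_1]-\mathbb E[aY_1(w)]&=\mathbb E[(\gamma_{Q,w}-a)\mu_w]\\&=\mathbb E[(\gamma_{Q,w}-a)\mu_w(1-e^\Lambda)]+O(1/n)\\&=-\mathbb E[(\gamma_{P,w}-a)\mu_w\Lambda]+O\big(C^D\|\Delta_Q\|_2^2+1/n\big).\end{aligned}$$
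Subtract the two arms and use exchangeability of the units. This gives
$$\Psi(Q)-\theta=\ell_n(\Delta_Q)+O\big(C^D\|\Delta_Q\|_2^2+1/n\big),$$
where $\ell_n$ is linear and does not depend on $Q$. Its norm is at most $C^D$ on $L^1$ and at most $C(1+\|\gamma_P\|_2)$ on $L^2$. The last two claims of the lemma follow.

Define $\rho_n$ by $\int\rho_nF=\ell_n(\mathcal R(F/p))$ for all $F\in L^1$. Lemma B2 and duality give both norm bounds. By (B.3), replacing $\ell_n(\Delta_Q)$ with $\int\rho_nq$ costs $O(C^Db_n^{1+\vartheta})$. For $\vartheta$ close to one, all the errors are $O(n^{-1/2-c})$. □

**Proof of Theorem 3:** The first claim is part of Lemma B4. By Lemma B5,
$$|\psi_Q-\psi_{\tilde Q}|\le C^D\|\Delta_Q-\Delta_{\tilde Q}\|_\infty\sum_i|Y_i|.$$
So the class $\{\psi_Q-\psi_P:Q\in\mathcal B_n\}$ has an envelope with $L^2$ norm $O(C^Dn^{-c})$, and bracketing entropy $O((C^D/\delta)^{d/\beta})$. Since $d/\beta<2$, (B.1) gives
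$$\sup_{Q\in\mathcal B_n}|(\mathbb P_n^1-\mathbb E)(\psi_Q-\psi_P)|\le n^{-1/2-c}\tag{B.4}$$
with probability tending to one. Condition on a first sample for which (B.4) and the conclusions of Lemma B4 hold. The bounds below are uniform over such samples.

By Lemma B6 and (B.4), the function $\rho_n+\theta-\Psi(\hat Q)$ is feasible in Step 3 for large $n$. Hence $\hat\rho$ satisfies (4.2), and $\|\hat\rho\|_2\le C(1+\|\gamma_P\|_2)$. Taking $Q=P$ in (4.2) and using (B.4) again gives
$$\Psi(\hat Q)+\int\hat\rho\,p=\Psi(P)+o(n^{-1/2})=\theta+o(n^{-1/2}).$$

Let $\xi=\psi_{\hat Q}+\hat\rho-\tau_aA$, so that $\hat\tau-\tau_a=\mathbb P_n^2\xi/\mathbb P_n^2A$. In the second sample the values of $\xi$ are i.i.d., with mean $o(n^{-1/2})$ and fourth moment $O(n^{2/5})$. Let $\sigma_n^2$ be their variance. Outcomes are independent given $(\mathbf Z,U)$, so Assumption 4.2 and Lemma B5 give
$$\sigma_n^2\ge\mathbb E\operatorname{Var}(\xi\mid\mathbf Z,U)\ge c\|\gamma_{\hat Q}\|_2^2\ge c.$$
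Since $\|\gamma_{\hat Q}-\gamma_P\|_2\to0$, we also have $\sigma_n\le C(1+\|\gamma_P\|_2)$. This bound is $n^{o(1)}$ in general and $O(1)$ under overlap.

Because $\mathbb E\xi^4/(n\sigma_n^4)\to0$, Lyapunov's theorem gives $\sqrt n\,\mathbb P_n^2\xi/\sigma_n\xrightarrow{d}\mathcal N(0,1)$. For the same reason, Chebyshev's inequality gives $\mathbb P_n^2[\xi^2]/\sigma_n^2\to1$ in probability. In particular $\hat\tau-\tau_a=o_p(1)$, so replacing $\tau_a$ with $\hat\tau$ changes $(\mathbb P_n^2[\xi^2])^{1/2}$ by $o_p(1)$. Therefore
$$\hat{\mathbb V}=\frac{\sigma_n^2}{(\mathbb E[a])^2}\,(1+o_p(1)).$$
This yields the normal limit and both bounds on $\hat{\mathbb V}$. The conditioning event has probability tending to one, so these conclusions hold unconditionally. □
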